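\documentclass[12pt, reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Int}{\mathcal I}
\newcommand{\Cls}{\mathcal E}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fC}{\mathfrak C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}

\title{Solvability of an Operator Riccati Integral Equation
in an Arbitrary Banach Space under a Cone Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

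\begin{abstract}
We consider a nonautonomous Riccati integral equation for
$P(t)\in\Lin(X,X^*)$, where $X$ is any Banach space. The coefficients are
integrable in time and need not be self-adjoint; the quadratic coefficient
is weak$^*$-to-weak continuous. We prove that there is a unique
weak$^*$ continuous solution if zero does not lie in the sum of two convex
cones determined by the quadratic forms of the data. For $\dim X\geq3$, the
corresponding condition on two bounded sets of coefficients is necessary and
sufficient for solvability, with uniform bounds, for all evolution families.
\end{abstract}

\section{Preliminaries}

The Riccati integral equation
\begin{equation}\label{Ric}
 P(t)=U_{T,t}^*GU_{T,t}+\int_t^TU_{r,t}^*\{C(r)-P(r)B(r)P(r)\}U_{r,t}\,dr
\end{equation}
yields the optimal feedback in linear-quadratic control and decouples linear
forward--backward evolution systems. For nonnegative self-adjoint $B$, $C$,
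$G$ in a Hilbert space, its solvability is classical \cite{BDDM,CP,Gibson}.
Artamonov \cite{Art} carried this over to $P(t)\in\Lin(X,X^*)$ for a reflexive
Banach space $X$ and strongly continuous nonnegative self-adjoint
coefficients. His proof is a monotone iteration, and it uses the strong
continuity of the adjoint family $U^*_{t,s}$.

Self-adjoint problems have also been solved in nonreflexive spaces. The
regulator problem with certain unbounded control and observation operators is
treated in \cite{DFMS}, algebraic Riccati equations in \cite{Koshkin}, and a
kernel Riccati equation on an $L^1$ space in \cite{AMP}. Without
self-adjointness, sufficient conditions for global existence are known for
matrices \cite{FJS,Grig,Reid}. Forward--backward systems in Euclidean and
Hilbert spaces have been solved under monotonicity and Lyapunov-type
conditions \cite{HuPeng,PengWu,Yong}.

Here we determine what can replace the assumption $B,C,G\geq0$ in the theorem
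of \cite{Art}. To an operator $B\in\Lin(X^*,X)$ we attach the set $W(B)$ of
limits of $\ip{y_n}{By_n}$, where $y_n$ is bounded and $By_n$ stays away from
zero. The sets $W(C)$ and $W(G)$ are defined likewise.
\begin{itemize}
\item Theorem \ref{Main} gives unique solvability of \eqref{Ric} whenever the
sets $W(B(t))$ lie in a convex cone $S_1$, the sets $W(C(t))$ and $W(G)$ lie
in a convex cone $S_2$, and $0\notin S_1+S_2$. It requires neither
reflexivity, nor self-adjointness, nor continuity of the coefficients in
time, nor strong continuity of $U_{t,s}^*$. The operators $B(t)$ are assumed
weak$^*$-to-weak continuous, which is automatic if $X$ is reflexive or $B(t)$
is self-adjoint. The solution is weak$^*$ continuous, and it is strongly
continuous if $U^*_{t,s}$ is. The theorem of \cite{Art} is contained in the
case $S_1=S_2=(0,\infty)$.
\item Theorem \ref{Converse} shows that, for $\dim X\geq3$, the cone condition
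characterizes the pairs of bounded sets of coefficients for which
\eqref{Ric} is solvable for every evolution family, with a bound depending
only on the size of the data.
\end{itemize}
Unbounded coefficient operators, such as those in \cite{DFMS}, are not
considered.

The cone condition is a relative of the small phase condition of feedback
theory \cite{CWKQ}. The closest precedent for Theorem \ref{Converse} known to
us is \cite[Theorem 12]{RMCQK}. It characterizes by a phase condition the
pairs of matrices $A_1,A_2$ such that $I+V_1^*A_1V_1V_2^*A_2V_2$ is invertible
for all invertible $V_1,V_2$; see also the converse passivity theorem in
\cite{KvdS}. Two of our tools are standard: the passage from a Riccati
equation to a linear system \cite{Reid,Yong}, and the duality identity behind
the monotonicity method \cite{HuPeng,PengWu}.

\textbf{1.1.} Let $X$ be a Banach space over $\K=\R$ or $\mathbb C$, and let
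$X^*$ be the space of continuous antilinear functionals on $X$. Thus
$\ip{y}{x}$ is linear in $y\in X^*$ and antilinear in $x\in X$. For
$U\in\Lin(X)$ and $P\in\Lin(X,X^*)$, the adjoints $U^*\in\Lin(X^*)$ and
$P^*\in\Lin(X,X^*)$ are given by $\ip{U^*y}{x}=\ip{y}{Ux}$ and
$\ip{P^*x}{z}=\overline{\ip{Pz}{x}}$. An operator $C\in\Lin(X,X^*)$ or
$B\in\Lin(X^*,X)$ is \emph{self-adjoint} if its form $\ip{Cx}{x'}$,
respectively $\ip{y}{By'}$, is Hermitian. It is \emph{accretive} if the real
part of this form is nonnegative on the diagonal, and \emph{nonnegative} if it
is both self-adjoint and accretive.

Fix $T>0$ and put $\Int=[0,T]$. For a compact interval $J$, let $C_w(J;X^*)$
be the space of weak$^*$ continuous functions. Let $C_w(J;\Lin(X,X^*))$
consist of the operator functions $P$ such that $\ip{P(\cdot)x}{z}$ is
continuous for all $x,z\in X$; these are also called weak$^*$ continuous.
By the Banach--Steinhaus theorem the elements of both spaces are bounded, and
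both spaces are complete in the supremum norm $\|\cdot\|_u$. We write
$P\in C_s(J;\Lin(X,X^*))$ if $P(\cdot)x$ is norm continuous for every $x$.
Integrals with values in $X$ are Bochner integrals, and integrals with values
in $X^*$ are weak$^*$ integrals. The norm of $L^1(\Int)$ is $\|\cdot\|_1$.

\textbf{1.2.} The data $(U,B,C,G)$ are always subject to the following
conditions.
\begin{itemize}
\item[(A1)] $\{U_{t,s}\}_{0\leq s\leq t\leq T}\subset\Lin(X)$ is an evolution
family, that is, $U_{s,s}=I$ and $U_{t,s}=U_{t,r}U_{r,s}$ for $s\le r\le t$.
It is strongly continuous in each variable separately, and
$\|U_{t,s}\|\leq M$ with some $M\geq1$.
\item[(A2)] $B(t)\in\Lin(X^*,X)$ and $C(t),G\in\Lin(X,X^*)$. The functions
$B(\cdot)y$ and $C(\cdot)x$ are strongly measurable for all $y$ and $x$, and
$\|B(t)\|\leq b(t)$, $\|C(t)\|\leq c(t)$ with $b,c\in L^1(\Int)$.
\item[(A3)] For almost every $t$, the operator $B(t)$ is continuous from the
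weak$^*$ topology of $X^*$ to the weak topology of $X$.
\end{itemize}
In a reflexive space (A3) is no restriction. It also holds for self-adjoint
$B(t)$, since then $\ip{y'}{B(t)y}=\overline{\ip{y}{B(t)y'}}$. We use it only
to obtain the measurability in part (ii) of the next proposition.

\begin{proposition}\label{Basic}
{\rm(i)} The family $U_{t,s}$ is jointly strongly continuous.

{\rm(ii)} If $J\subset\Int$ and $y\in C_w(J;X^*)$, then $B(\cdot)y(\cdot)$ is
Bochner integrable on $J$.
\end{proposition}
\begin{proof}
(i) Let $(t,s)\to(t_0,s_0)$. If $s_0<t_0$, write $U_{t,s}=U_{t,r}U_{r,s}$ with
a fixed $r\in(s_0,t_0)$ and use the uniform bound. Let $s_0=t_0$. For
$s\leq t_0\leq t$ the same argument works with $r=t_0$. For $t_0\leq s\leq t$,
\[
 U_{t,s}x-x=U_{t,s}(x-U_{s,t_0}x)+(U_{t,t_0}x-x)\to0 .
\]
For $s\leq t\leq t_0$ with $t_0>0$, fix $\sigma<t_0$ and put
$w=U_{t_0,\sigma}x$. Then
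\[
 U_{t,s}w-w=U_{t,s}(w-U_{s,\sigma}x)+(U_{t,\sigma}x-w)\to0 .
\]
Since $w\to x$ as $\sigma\uparrow t_0$, the uniform bound gives
$U_{t,s}x\to x$.

(ii) Sampling $y$ on finer and finer partitions gives step functions $y_n$
with $y_n(r)\to y(r)$ weak$^*$ for every $r$. By (A3),
$B(r)y_n(r)\to B(r)y(r)$ weakly for almost every $r$. Hence $By$ is weakly
measurable and almost separably valued, so it is strongly measurable by the
Pettis theorem. Its norm is at most $b\|y\|_u$.
\end{proof}

Let $P\in C_w(J;\Lin(X,X^*))$ and $D=C-PBP$. By part (ii), $BPx$ is an almost
everywhere limit of simple functions, so $\ip{D(\cdot)x}{z}$ is measurable for
$x,z\in X$. Approximation by simple functions shows that measurability
persists when $x$ and $z$ are replaced by strongly measurable functions of one
or two time variables. Also $\|D\|\leq c+b\|P\|_u^2$. This justifies the next
definition and all uses of Fubini's theorem below.

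\begin{definition}
A \emph{solution} of \eqref{Ric} on $[s,T]$ is a function
$P\in C_w([s,T];\Lin(X,X^*))$ such that, with $D=C-PBP$,
\begin{equation}\label{Weak}
 \ip{P(t)x}{z}=\ip{GU_{T,t}x}{U_{T,t}z}+\int_t^T\ip{D(r)U_{r,t}x}{U_{r,t}z}\,dr
\end{equation}
for all $x,z\in X$ and $t\in[s,T]$. If no interval is named, it is $\Int$.
\end{definition}

\textbf{1.3.} By a \emph{convex cone} we mean a set closed under addition and
under multiplication by positive numbers. It need not be closed or contain
zero, and it may be empty. For a convex cone $S\subset\K$, the set
\[
 \widehat S=\bigl(S\times(0,\infty)\bigr)\cup\{(0,0)\}\subset\K\times\R
\]
is again a convex cone. The following is a version of the multidimensional
Fatou lemma.

\begin{proposition}\label{Fatou}
Let $\Lambda\subset\R^d$ be a convex cone, and let $Z(t)\subset\Lambda$ be
compact for almost every $t\in\Int$. Let $f_n\colon\Int\to\R^d$ be measurable
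functions with a common integrable majorant, and let $f_n(t)\in Z(t)$ almost
everywhere. If $\int_\Int f_n\to v$, then $v\in\Lambda$.
\end{proposition}
\begin{proof}
By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1$ to
some $f$, and $\int f=v$. By Mazur's lemma, suitable convex combinations of
the $f_n$ converge to $f$ almost everywhere. The set $\conv Z(t)$ is compact,
so $f(t)\in\conv Z(t)\subset\Lambda$ almost everywhere.

We show that this implies $v\in\Lambda$, by induction on the dimension of the
linear span of $\Lambda$. Dimension zero is trivial. Suppose that
$v\notin\Lambda$. By separation, there is a nonzero linear functional $\ell$
on the span with $\ell\geq0$ on $\Lambda$ and $\ell(v)\leq0$. Then $\ell(f)=0$
almost everywhere. The induction hypothesis for $\Lambda\cap\ker\ell$ gives
$v\in\Lambda$, a contradiction.
\end{proof}

\textbf{1.4.} An invertible $V\in\Lin(X)$ acts on $X\times X^*$ by
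$V\cdot(x,y)=(Vx,(V^{-1})^*y)$, and this action preserves $\ip yx$. For
Theorem \ref{Converse} we need to connect pairs with the same value of
$\ip yx$, with uniform bounds.

\begin{proposition}\label{Move}
Let $\dim X\geq3$. For every $L\geq1$ there is $N(L)\geq1$ with the following
property. Suppose that $x,x'\in X$ and $y,y'\in X^*$ have norms in $[1/L,L]$
and $\ip yx=\ip{y'}{x'}$. Then there is a norm continuous path of invertible
operators $V(\theta)$, $0\leq\theta\leq1$, such that
\[
 V(0)=I,\qquad V(1)\cdot(x,y)=(x',y'),\qquad\|V(\theta)^{\pm1}\|\leq N(L).
\]
\end{proposition}
\begin{proof}
First let $X=X^*=\K^d$ be Euclidean, $d\geq3$, with the standard basis $e_j$,
and put $p=\ip yx$. It suffices to move $(x,y)$ to $(e_1,pe_1+e_2)$ with
bounds depending only on $L$. Indeed, if paths $V_1$ and $V_2$ do this for the
two given pairs, we can take $V=V_2^{-1}V_1$.

A path of orthogonal or unitary operators multiplied by $\|x\|^{-\theta}$
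moves $(x,y)$ to a pair $(e_1,pe_1+\tilde y)$ with $\tilde y\perp e_1$ and
$L^{-2}\leq\|pe_1+\tilde y\|\leq L^2$. If $\|\tilde y\|\geq|p|$, then
$\|\tilde y\|\geq L^{-2}/2$. Since $\dim e_1^\perp\geq2$, a rotation and a
dilation of $e_1^\perp$ then take $\tilde y$ to $e_2$ and leave $e_1$ fixed.
Otherwise $|p|\geq L^{-2}/2$, and we put
$Hv=p^{-1}\ip v{e_1}(e_2-\tilde y)$. Then $H^2=0$ and $H^*e_1=0$. The operators
$I-\theta H^*$ fix $e_1$, their inverse adjoints are $I+\theta H$, and
$(I+H)(pe_1+\tilde y)=pe_1+e_2$. In both cases the bounds depend only on $L$.

Now let $X$ be arbitrary. Take an Auerbach basis $(f_i)$ of the span of $y$
and $y'$; it has at most two elements. By Helly's theorem there are
$z_j\in X$ with $\ip{f_i}{z_j}=\delta_{ij}$ and $\|z_j\|\leq2$. Let $E$ be a
subspace of dimension $3$ or $4$ containing $x$, $x'$ and the $z_j$. An
Auerbach basis of $E$ provides a projection $Q_0$ onto $E$ with $\|Q_0\|\leq4$
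and a Euclidean norm on $E$ within a factor $2$ of the given norm. Put
\[
 \Pi z=\sum_i\overline{\ip{f_i}{z}}\,z_i,\qquad Q=Q_0+\Pi(I-Q_0).
\]
Then $Q$ is a projection onto $E$ with $\|Q\|\leq24$, $Q^*y=y$ and $Q^*y'=y'$.
In particular, the restrictions of $y$ and $y'$ to $E$ have norms in
$[1/(24L),L]$. The Euclidean case gives a path $V_E$ on $E$ that moves
$(x,y|_E)$ to $(x',y'|_E)$. Put $V=V_EQ+I-Q$, so that $V^{-1}=V_E^{-1}Q+I-Q$.
Then $V(1)x=x'$ and
\[
 \ip{y'}{V(1)z}=\ip{y'}{V_E(1)Qz}=\ip y{Qz}=\ip yz,\qquad z\in X. \qedhere
\]
\end{proof}

\section{Representation and continuation of solutions}

\textbf{2.1.} For $x\in C([s,T];X)$ and $y\in C_w([s,T];X^*)$, consider the
system
\begin{align}
 x(t)&=U_{t,s}x(s)-\int_s^tU_{t,r}B(r)y(r)\,dr,\label{Fw}\\
 y(t)&=U_{T,t}^*Gx(T)+\int_t^TU_{r,t}^*C(r)x(r)\,dr.\label{Bw}
\end{align}
Equation \eqref{Fw} implies
\begin{equation}\label{Shift}
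 U_{r,t}x(t)=x(r)+\int_t^rU_{r,q}B(q)y(q)\,dq,\qquad s\leq t\leq r\leq T.
\end{equation}

\begin{proposition}\label{Repr}
Let $P$ be a solution of \eqref{Ric} on $[s,T]$. For every $\xi\in X$, the
system \eqref{Fw}, \eqref{Bw} has exactly one solution with $x(s)=\xi$. It
satisfies $y(t)=P(t)x(t)$ on $[s,T]$, and
\begin{equation}\label{Energy}
 \ip{P(s)\xi}{\xi}=\int_s^T\ip{y}{By}\,dr+\ip{Gx(T)}{x(T)}+\int_s^T\ip{Cx}{x}\,dr .
\end{equation}
\end{proposition}
\begin{proof}
Let $(x,y)$ satisfy \eqref{Fw}, and put $f=By$. Apply \eqref{Weak} to the
vectors $x(t)$ and $z$, insert \eqref{Shift}, and change the order of
integration:
\begin{multline*}
 \ip{P(t)x(t)}{z}=\ip{Gx(T)}{U_{T,t}z}+\int_t^T\ip{D(r)x(r)}{U_{r,t}z}\,dr\\
 +\int_t^T\Bigl[\ip{GU_{T,q}f(q)}{U_{T,t}z}
 +\int_q^T\ip{D(r)U_{r,q}f(q)}{U_{r,t}z}\,dr\Bigr]dq .
\end{multline*}
By \eqref{Weak} at time $q$, the bracket equals $\ip{P(q)f(q)}{U_{q,t}z}$.
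Therefore
\begin{equation}\label{Key}
 P(t)x(t)=U_{T,t}^*Gx(T)+\int_t^TU_{r,t}^*\bigl\{Cx+PB(y-Px)\bigr\}(r)\,dr .
\end{equation}

The linear Volterra equation
\begin{equation}\label{Loop}
 x(t)=U_{t,s}\xi-\int_s^tU_{t,r}B(r)P(r)x(r)\,dr
\end{equation}
has a unique continuous solution, given by its Neumann series, and
\begin{equation}\label{LoopBound}
 \|x\|_u\leq M_P\|\xi\|,\qquad M_P=M\exp(M\|P\|_u\|b\|_1).
\end{equation}
For this $x$ and $y=Px$, equation \eqref{Fw} holds and \eqref{Key} becomes
\eqref{Bw}. Conversely, let $(x,y)$ solve the system with $x(s)=\xi$, and put
$h=y-Px$. Subtracting \eqref{Key} from \eqref{Bw} gives
$h(t)=-\int_t^TU_{r,t}^*P(r)B(r)h(r)\,dr$. Gronwall's inequality, applied to
the monotone function $\sup_{r\geq t}\|h(r)\|$, shows that $h=0$. Hence $x$
solves \eqref{Loop}, which proves uniqueness.

Finally, evaluate \eqref{Bw} with $t=s$ at $\xi$ and insert \eqref{Shift}.
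We obtain the last two terms of \eqref{Energy} together with
\[
 \int_s^T\Bigl[\ip{Gx(T)}{U_{T,q}f(q)}
 +\int_q^T\ip{C(r)x(r)}{U_{r,q}f(q)}\,dr\Bigr]dq .
\]
By \eqref{Bw}, this bracket equals $\ip{y(q)}{f(q)}$.
\end{proof}

\textbf{2.2.} The representation tells us when a solution is strongly
continuous. Part (ii) below uses the continuity of weak$^*$ convolutions,
which is familiar from the theory of dual semigroups \cite{CDGHT}.

\begin{proposition}\label{Strong}
Let $P$ be a solution of \eqref{Ric} on $\Int$.

{\rm(i)} If $U_{t,s}^*$ is strongly continuous in each variable, then
$P\in C_s(\Int;\Lin(X,X^*))$, and the integral in \eqref{Ric}, applied to any
vector, is a Bochner integral.

{\rm(ii)} If $U_{t,s}=e^{(t-s)A}$ for a $C_0$-semigroup $e^{tA}$, then
$P\in C_s(\Int;\Lin(X,X^*))$ if and only if the range of $G$ lies in
\[
 X^\odot=\{y\in X^*:\|(e^{tA})^*y-y\|\to0\text{ as }t\downarrow0\}.
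\]
\end{proposition}
\begin{proof}
Fix $\xi$. Let $x_s$ be the solution of \eqref{Loop}, extended by the value
$\xi$ to $[0,s]$. For $s<s'$, the restriction of $x_s$ to $[s',T]$ solves
\eqref{Loop} with initial time $s'$ and initial value $x_s(s')$. So
\eqref{LoopBound} gives
\[
 \|x_s-x_{s'}\|_u\leq M_P\sup_{s\leq r\leq s'}\|x_s(r)-\xi\| .
\]
By \eqref{Loop} and Proposition \ref{Basic}(i), the right-hand side tends to
zero with $s'-s$. Thus $s\mapsto x_s$ is continuous with values in
$C(\Int;X)$. By Proposition \ref{Repr},
\[
 P(t)\xi=U_{T,t}^*Gx_t(T)+\int_t^TU_{r,t}^*C(r)x_t(r)\,dr .
\]
It follows that $P(\cdot)\xi$ is norm continuous at $t_0$ if and only if the
same is true of
\[
 \eta(t)=U_{T,t}^*Gx_{t_0}(T)+\int_t^TU_{r,t}^*g(r)\,dr,
 \qquad g=Cx_{t_0}\in L^1(\Int;X^*).
\]

In case (i), Proposition \ref{Basic}(i), applied to the evolution family
$U^*_{T-s,T-t}$ on $X^*$, shows that $U^*$ is jointly strongly continuous.
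Hence $\eta$ is continuous by dominated convergence. The integrand of
\eqref{Ric}, applied to a vector, is then strongly measurable and has an
integrable majorant.

In case (ii), extend $g$ by zero. The integral in $\eta$ equals
$\int_0^T(e^{uA})^*g(t+u)\,du$, and it is norm continuous in $t$ because
translations are continuous in $L^1(\R;X^*)$. The first term of $\eta$ is
continuous if $GX\subset X^\odot$. Conversely, its continuity at $t_0=T$ means
that $G\xi\in X^\odot$.
\end{proof}

\begin{remark}\label{Adj}
In \cite{Art} the strong continuity of $U^*_{t,s}$ is presented as a
consequence of reflexivity. It has to be read as a hypothesis. Indeed, let
$e_0,e_1,\dots$ be an orthonormal basis of $X=\ell^2$. Take continuous
functions $\varphi_n\geq0$ with maximum $1$, supported in disjoint
subintervals of $[0,T)$ that tend to $T$. Put
\[
 H(t)z=\sum_{n\geq1}\varphi_n(t)\ip z{e_n}e_0,\qquad U_{t,s}=I+H(t)-H(s).
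\]
Since $H$ is strongly continuous and $H(t)H(s)=0$, condition (A1) holds. For
$B=C=0$ and $G=I$ we get $P(t)e_0=e_0-\sum_n\varphi_n(t)e_n$, which is not
norm continuous at $T$. So under (A1) alone one must admit weak$^*$ continuous
solutions, even in a Hilbert space.
\end{remark}

\textbf{2.3.} The local theory is the usual contraction argument; compare
\cite{Art,BDDM}.

\begin{proposition}\label{Local}
{\rm(i)} Let $P$ and $P'$ be solutions on $[s,T]$ with the same $U,B,C$ and
with terminal values $G$ and $G'$. If $\|P\|_u,\|P'\|_u\leq\rho$, then
\[
 \|P-P'\|_u\leq M^2\|G-G'\|\exp(2M^2\rho\|b\|_1).
\]
In particular, \eqref{Ric} has at most one solution on $[s,T]$.

{\rm(ii)} Let $h\geq0$ and $\rho\geq M^2(h+\|c\|_1)+1$. There is $\delta>0$,
depending only on $\rho$, $M$ and $b$, such that every solution on $[\tau,T]$,
$0<\tau\leq T$, with $\|P(\tau)\|\leq h$ extends to a solution on
$[\max(\tau-\delta,0),T]$ whose norm on the added interval is at most $\rho$.

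{\rm(iii)} If there is no solution on $\Int$, then there are points $s_n$ such
that the solution exists on $[s_n,T]$ and $\|P(s_n)\|\to\infty$.
\end{proposition}
\begin{proof}
(i) The monotone function $\phi(t)=\sup_{r\geq t}\|P(r)-P'(r)\|$ satisfies
$\phi(t)\leq M^2\|G-G'\|+2M^2\rho\int_t^Tb\phi\,dr$. Apply Gronwall's
inequality.

(ii) Choose $\delta$ so that the integral of $b$ over any interval of length
at most $\delta$ does not exceed $(4M^2\rho^2)^{-1}$. Put
$J=[\max(\tau-\delta,0),\tau]$ and
\[
 (\Gamma Q)(t)=U_{\tau,t}^*P(\tau)U_{\tau,t}
 +\int_t^\tau U_{r,t}^*\{C-QBQ\}(r)U_{r,t}\,dr .
\]
By dominated convergence, $\Gamma$ maps $C_w(J;\Lin(X,X^*))$ into itself. On
the ball $\|Q\|_u\leq\rho$ we have
$\|\Gamma Q\|_u\leq M^2(h+\|c\|_1)+1/4\leq\rho$, and the Lipschitz constant of
$\Gamma$ is at most $2M^2\rho\int_Jb\leq1/2$. The fixed point takes the value
$P(\tau)$ at $\tau$. By the evolution property, it continues $P$ as a solution
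of \eqref{Ric}.

(iii) Let $t_*$ be the infimum of those $s$ for which there is a solution on
$[s,T]$. By (ii), $t_*<T$, and by (i) these solutions define one function on
$(t_*,T]$. If this function were bounded, (ii) with $\tau$ close to $t_*$
would continue it either beyond $t_*$ or to all of $\Int$.
\end{proof}

\textbf{2.4.} We now describe what happens when solutions become large. For
$B\in\Lin(X^*,X)$ and $C\in\Lin(X,X^*)$, define points of $\K\times\R$ by
\[
 \Phi_B(y)=\bigl(\ip y{By},\|By\|\bigr),\qquad
 \Phi_C(x)=\bigl(\ip{Cx}x,\|Cx\|\bigr).
\]

\begin{proposition}\label{Blow}
Consider a sequence of data $(U^{(n)},B_n,C_n,G_n)$ for which $M_n$,
$\|b_n\|_1$ and $\|G_n\|+\|c_n\|_1$ are at most $R$. Suppose that the
corresponding equations have solutions $P_n$ on $[s_n,T]$ and that
$\|P_n(s_n)\|\to\infty$. Then there are $x_n\in C([s_n,T];X)$ and
$y_n\in C_w([s_n,T];X^*)$ of norm at most $1$ such that, along a subsequence,
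\begin{align}
 \int_{s_n}^T\Phi_{B_n(r)}(y_n(r))\,dr&\to(\lambda,\alpha),\label{LimB}\\
 \Phi_{G_n}(x_n(T))+\int_{s_n}^T\Phi_{C_n(r)}(x_n(r))\,dr&\to(\mu,\gamma),\label{LimC}
\end{align}
where $\lambda+\mu=0$, $\alpha>0$ and $\gamma>0$.
\end{proposition}
\begin{proof}
Choose $\xi_n\neq0$ with
$\|P_n(s_n)\xi_n\|\geq\frac12\|P_n(s_n)\|\,\|\xi_n\|$. Let $(x_n,y_n)$ be the
solution from Proposition \ref{Repr} with $x_n(s_n)=\xi_n$, and scale $\xi_n$
so that $\max(\|x_n\|_u,\|y_n\|_u)=1$. Since $y_n(s_n)=P_n(s_n)\xi_n$, we have
$\xi_n\to0$.

Denote the left-hand sides of \eqref{LimB} and \eqref{LimC} by
$(\lambda_n,\alpha_n)$ and $(\mu_n,\gamma_n)$. They are bounded, so they
converge along a subsequence. By \eqref{Energy},
$|\lambda_n+\mu_n|\leq\|\xi_n\|$, and hence $\lambda+\mu=0$. Equations
\eqref{Fw}, \eqref{Bw} and the bounds on the data give
\[
 \|x_n\|_u\leq R(\|\xi_n\|+\alpha_n),\quad\gamma_n\leq R\|x_n\|_u,\quad
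 \|y_n\|_u\leq R\gamma_n,\quad\alpha_n\leq R\|y_n\|_u .
\]
If $\alpha=0$ or $\gamma=0$, this cycle of inequalities forces both
$\|x_n\|_u$ and $\|y_n\|_u$ to tend to zero, contrary to the normalization.
\end{proof}

\section{Main results}

\textbf{3.1.} We first define the sets that enter the cone condition.

\begin{definition}
For a nonempty bounded set $\fB\subset\Lin(X^*,X)$, let $W(\fB)\subset\K$ be
the set of all limits of sequences $\ip{y_n}{B_ny_n}$ with
\[
 B_n\in\fB,\qquad\sup_n\|y_n\|<\infty,\qquad\inf_n\|B_ny_n\|>0 .
\]
Let $\Sigma(\fB)$ be the set of nonempty finite sums of elements of $W(\fB)$.
For a nonempty bounded set $\fC\subset\Lin(X,X^*)$, define $W(\fC)$ and
$\Sigma(\fC)$ in the same way from $\ip{C_nx_n}{x_n}$. For a single operator
we write $W(B)=W(\{B\})$.
\end{definition}

The set $W(\fB)$ is invariant under multiplication by positive numbers, so
$\Sigma(\fB)$ is the smallest convex cone containing it. Let $Z(\fB)$ be the
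closure of $\{\Phi_B(y):B\in\fB,\ \|y\|\leq1\}$. This set is compact and
contains the origin. If $(\lambda,\alpha)\in Z(\fB)$, then
$|\lambda|\leq\alpha$, and $\lambda\in W(\fB)$ when $\alpha>0$. Thus, for
every convex cone $S\subset\K$,
\begin{equation}\label{ZS}
 W(\fB)\subset S\quad\Longrightarrow\quad Z(\fB)\subset\widehat S .
\end{equation}
The same notation and the same implication apply to $\fC$ and to single
operators.

\begin{theorem}\label{Main}
Let $X$ be a Banach space, and let {\rm(A1)--(A3)} hold. Suppose that there
are convex cones $S_1,S_2\subset\K$ such that
\[
 0\notin S_1+S_2,
\]
$W(G)\subset S_2$, and $W(B(t))\subset S_1$, $W(C(t))\subset S_2$ for almost
every $t$. Then \eqref{Ric} has a unique solution
$P\in C_w(\Int;\Lin(X,X^*))$. Moreover:
\begin{enumerate}
\item if $G$ and almost all $B(t)$, $C(t)$ are accretive (respectively,
self-adjoint), then every $P(t)$ is accretive (respectively, self-adjoint);
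\item if $U_{t,s}^*$ is strongly continuous in each variable, then
$P\in C_s(\Int;\Lin(X,X^*))$ and \eqref{Ric} holds with a strong integral.
\end{enumerate}
\end{theorem}
\begin{proof}
Uniqueness is Proposition \ref{Local}(i). Suppose that there is no solution.
By Proposition \ref{Local}(iii), we can apply Proposition \ref{Blow} to the
constant sequence of data. Extend $x_n$ and $y_n$ by zero to $[0,s_n)$.

By \eqref{ZS}, for almost every $r$ the integrand in \eqref{LimB} lies in the
compact set $Z(B(r))\subset\widehat S_1$, and its norm is at most $2b(r)$.
Proposition \ref{Fatou} gives $(\lambda,\alpha)\in\widehat S_1$. Along a
further subsequence, the first term in \eqref{LimC} converges to a point of
$Z(G)\subset\widehat S_2$. The integral in \eqref{LimC} then converges as
well, and its limit lies in $\widehat S_2$ by Proposition \ref{Fatou}. Hence
$(\mu,\gamma)\in\widehat S_2$. Since $\alpha,\gamma>0$, we conclude that
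$\lambda\in S_1$ and $\mu\in S_2$. This contradicts $\lambda+\mu=0$, so a
solution exists.

Accretivity of $P$ follows from \eqref{Energy}. For self-adjoint data,
interchange $x$ and $z$ in \eqref{Weak} and take complex conjugates. This
shows that $P^*$ is also a solution, so $P^*=P$. The last assertion is
Proposition \ref{Strong}(i).
\end{proof}

Here is a convenient way to verify the hypothesis. Call a nonempty bounded set
$\fB$ \emph{almost cocoercive} if for every $\varepsilon>0$ there is
$\kappa>0$ such that
\begin{equation}\label{Coco}
 \|By\|^2\leq\varepsilon\|y\|^2+\kappa\re\ip y{By},\qquad B\in\fB,\ y\in X^*.
\end{equation}
We use the same term for sets $\fC$ and for single operators. Then
\begin{equation}\label{CocoW}
 \fB\text{ is almost cocoercive}\iff W(\fB)\subset\{\lambda:\re\lambda>0\}.
\end{equation}
For the forward implication, take $\varepsilon$ smaller than
$\inf\|B_ny_n\|^2/\sup\|y_n\|^2$. Conversely, the inclusion makes every
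$B\in\fB$ accretive. If \eqref{Coco} failed for some $\varepsilon$ and all
$\kappa$, there would be $B_n\in\fB$ and unit vectors $y_n$ with
$\|B_ny_n\|^2>\varepsilon+n\re\ip{y_n}{B_ny_n}$. A subsequence would then
produce a point of $W(\fB)$ with zero real part.

\begin{corollary}\label{Accr}
Let {\rm(A1)--(A3)} hold, and let $G$ and almost all $B(t)$, $C(t)$ be
accretive. Suppose either that $B(t)$ is almost cocoercive for almost every
$t$, or that $G$ and almost every $C(t)$ are almost cocoercive. No uniformity
in $t$ is required. Then \eqref{Ric} has a unique solution, and its values are
accretive. In particular, under {\rm(A1)} and {\rm(A2)} alone, nonnegative
data give a unique solution, and it is nonnegative.
\end{corollary}
\begin{proof}
Use Theorem \ref{Main} with the cones $\{\re\lambda>0\}$ and
$\{\re\lambda\geq0\}$ in the appropriate order. A nonnegative $B$ is
weak$^*$-to-weak continuous, and the Cauchy--Schwarz inequality for its form
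gives $\|By\|^2\leq\|B\|\ip y{By}$.
\end{proof}

Together with assertion 2 of Theorem \ref{Main}, the last statement contains
the theorem of \cite{Art}, read as in Remark \ref{Adj}. Condition
\eqref{Coco} is strictly weaker than cocoercivity, which is the case
$\varepsilon=0$. An example is the diagonal operator with entries
$n^{-3}+(-1)^ni/n$ on complex $\ell^2$.

\textbf{3.2.} We turn to necessity. Let $\fB$ and $\fC$ be nonempty subsets of
the closed unit balls of $\Lin(X^*,X)$ and $\Lin(X,X^*)$, and let the elements
of $\fB$ be weak$^*$-to-weak continuous. The restriction to unit balls is only
a normalization of bounded sets. For $R\geq1$, let $\Cls_R$ be the class of
all data satisfying (A1), (A2) and
\begin{gather*}
 B(t)\in b(t)\fB,\quad C(t)\in c(t)\fC\quad\text{almost everywhere},\qquad
 G\in g\fC\quad\text{for some }g\geq0,\\
 M\leq R,\qquad\|b\|_1\leq R,\qquad g+\|c\|_1\leq R .
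\end{gather*}

\begin{theorem}\label{Converse}
Let $X$ be a Banach space with $3\leq\dim X\leq\infty$, and let $\fB$, $\fC$
be as above. The following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] $0\notin\Sigma(\fB)+\Sigma(\fC)$.
\item[\rm(b)] For every $R$ there is $K$ such that, for all data in $\Cls_R$,
equation \eqref{Ric} has a solution with $\|P\|_u\leq K$.
\item[\rm(c)] For every $R$ there is $\varepsilon>0$ such that, for all data
in $\Cls_R$, equation \eqref{Ric} is solvable with $G$ replaced by any
$G'\in\Lin(X,X^*)$ with $\|G'-G\|\leq\varepsilon$.
\end{itemize}
If, in addition, $X$ is finite-dimensional and $\fB$, $\fC$ are closed, then
these conditions are also equivalent to
\begin{itemize}
\item[\rm(d)] equation \eqref{Ric} is solvable for all data in
$\bigcup_R\Cls_R$.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Solutions exist by Theorem \ref{Main} with
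$S_1=\Sigma(\fB)$ and $S_2=\Sigma(\fC)$. If they are not uniformly bounded on
$\Cls_R$, then Proposition \ref{Blow} applies. The integrand in \eqref{LimB}
lies in $b_n(r)Z(\fB)$, and $0\in Z(\fB)$. So the integral lies in the compact
set $R\conv Z(\fB)$, which is contained in $\widehat S_1$ by \eqref{ZS}.
Likewise, the left-hand side of \eqref{LimC} lies in the compact set
$R\conv Z(\fC)\subset\widehat S_2$. Since $\alpha,\gamma>0$, we get
$\lambda\in S_1$ and $\mu\in S_2$ with $\lambda+\mu=0$, contrary to (a).

(b)$\Rightarrow$(c). Put $h=K+1$, $\rho=R^2(h+R)+1$ and
$\varepsilon=R^{-2}\exp(-2R^3\rho)$. Suppose that the solution $P'$ with
terminal value $G'$ exists on $[\tau,T]$ and satisfies $\|P'-P\|\leq1$ there.
This is true for $\tau=T$. By Proposition \ref{Local}(ii), $P'$ extends to
$[\max(\tau-\delta,0),T]$ with norm at most $\rho$, where $\delta$ does not
depend on $\tau$. By Proposition \ref{Local}(i), the inequality
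$\|P'-P\|\leq1$ holds on the larger interval. Finitely many such steps reach
$0$.

(c)$\Rightarrow$(a). Suppose that (a) fails, so that zero is a sum of
$m\geq1$ elements of $W(\fB)$ and $l\geq1$ elements of $W(\fC)$. Then there is
$L\geq1$ with the following property. For every $\varepsilon\in(0,1/2]$ one
can find $B_k\in\fB$, $y_k\in X^*$ ($1\le k\leq m$) and $C_j\in\fC$,
$x_j\in X$ ($1\le j\leq l$) such that the norms of $y_k$, $B_ky_k$, $x_j$,
$C_jx_j$ lie in $[1/L,L]$ and
\[
 \zeta=\sum_{k=1}^m\ip{y_k}{B_ky_k}+\sum_{j=1}^l\ip{C_jx_j}{x_j}
 \quad\text{satisfies}\quad|\zeta|\leq\varepsilon L^{-2}.
\]
Choose $w\in X^*$ with $\ip w{x_l}=1$ and $\|w\|\leq L$, and put
\[
 G=C_l,\qquad G'z=Gz-\zeta\,\overline{\ip wz}\,w .
\]
Then $\|G'-G\|\leq\varepsilon$, and the norm of $G'x_l=C_lx_l-\zeta w$ lies in
$[1/(2L),2L]$. We shall find $U$, $B$, $C$ such that $(U,B,C,G)\in\Cls_R$, with
$R$ independent of $\varepsilon$, and \eqref{Ric} with terminal value $G'$ has
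no solution.

\emph{Step 1: a chain in $X\times X^*$.} We join $(0,y_1)$ to $(x_l,G'x_l)$ by
moves of three kinds:
\[
 \mathsf B_k\colon(u,y_k)\mapsto(u-B_ky_k,y_k),\qquad
 \mathsf C_j\colon(x_j,v)\mapsto(x_j,v-C_jx_j),
\]
and moves $\mathsf V$, which replace a pair $(x,y)$ by another pair with the
same value of $\ip yx$. The moves $\mathsf B_k$ and $\mathsf C_j$ subtract
$\ip{y_k}{B_ky_k}$ and $\ip{C_jx_j}{x_j}$ from this value. Each is used at most
once, so the current value $p$ of $\ip yx$ always satisfies
$|p|\leq(m+l)L^2$.

Begin with $\mathsf B_1$, which leads to $(-B_1y_1,y_1)$. For $k=2,\dots,m$ in
turn, choose $u^0$ with $\ip{y_k}{u^0}=p$ and $\|u^0\|\leq2L|p|$. Add to it a
vector of norm $\|u^0\|+L+1$ from the kernel of $y_k$, and call the result
$u_k$. Make a move $\mathsf V$ to $(u_k,y_k)$ and then the move
$\mathsf B_k$. Here $\|u_k\|\geq L+1$ and $\|u_k-B_ky_k\|\geq1$.

For $j=1,\dots,l-1$ in turn, choose $v_j\in X^*$ in the same way, using the
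annihilator of $x_j$, so that $\ip{v_j}{x_j}=p$ and
$L+1\leq\|v_j\|\leq4L|p|+L+1$. Make a move $\mathsf V$ to $(x_j,v_j)$ and then
the move $\mathsf C_j$. At this point
\[
 p=\ip{C_lx_l}{x_l}-\zeta=\ip{G'x_l}{x_l},
\]
so a final move $\mathsf V$ leads to $(x_l,G'x_l)$.

There are $m+l-1$ moves $\mathsf V$. All vectors involved in them have norms
in $[1/L_1,L_1]$, where $L_1$ depends only on $L$, $m$, $l$. By Proposition
\ref{Move}, each of these moves is realized by a path of operators that are
bounded, together with their inverses, by $N=N(L_1)$.

\emph{Step 2: the data.} Divide $\Int$ into consecutive intervals
$[t_{i-1},t_i]$, one for each move. Let $\varphi_i\geq0$ be a continuous
function with integral $1$ supported in $(t_{i-1},t_i)$. We define $B$, $C$, a
norm continuous function $F$ with invertible values and $F(0)=I$, and a norm
continuous path $(x(t),y(t))$ that passes through the points of the chain at
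the times $t_i$.
\begin{itemize}
\item For a move $\mathsf B_k$, put $B=\varphi_iB_k$ and $C=0$, keep $F$ and
$y=y_k$ constant, and let
$x(t)=x(t_{i-1})-\bigl(\int_{t_{i-1}}^t\varphi_i\bigr)B_ky_k$.
\item For a move $\mathsf C_j$, put $B=0$ and $C=\varphi_iC_j$, keep $F$ and
$x=x_j$ constant, and let
$y(t)=y(t_{i-1})-\bigl(\int_{t_{i-1}}^t\varphi_i\bigr)C_jx_j$.
\item For a move $\mathsf V$, parametrize its path $V$ by $[t_{i-1},t_i]$. Put
$B=C=0$, $F(t)=V(t)F(t_{i-1})$ and
$(x(t),y(t))=V(t)\cdot(x(t_{i-1}),y(t_{i-1}))$.
\end{itemize}
Let $U_{t,s}=F(t)F(s)^{-1}$. Then $(U,B,C,G)\in\Cls_R$ with
$R=\max(N^{2(m+l)},m,l)$, which does not depend on $\varepsilon$.

\emph{Step 3: nonexistence.} The relations
\begin{align*}
 x(t)&=U_{t,s}x(s)-\int_s^tU_{t,r}B(r)y(r)\,dr,\\
 y(s)&=U_{t,s}^*y(t)+\int_s^tU_{r,s}^*C(r)x(r)\,dr
\end{align*}
hold by construction when $s\leq t$ lie in one interval $[t_{i-1},t_i]$. By
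the evolution property they hold for all $s\leq t$. Since $y(T)=G'x(T)$, the
pair $(x,y)$ solves \eqref{Fw}, \eqref{Bw} on $\Int$ with $G'$ in place of
$G$. If the Riccati equation with terminal value $G'$ had a solution $P'$,
Proposition \ref{Repr} would give $y_1=y(0)=P'(0)x(0)=0$. But $y_1\neq0$, so
(c) fails.

It remains to treat (d), which follows from (b). Let $X$ be
finite-dimensional, let $\fB$, $\fC$ be closed, and let (a) fail. By
compactness, the limits defining $W(\fB)$ and $W(\fC)$ are attained. We can
therefore take $\zeta=0$ above. Then $G'=G$, and (d) fails.
\end{proof}

In real spaces the criterion reduces to accretivity and one inequality.

\begin{corollary}
In the setting of Theorem \ref{Converse}, let $\K=\R$, and let each of $\fB$,
$\fC$ contain a nonzero operator. Then {\rm(b)} holds if and only if, possibly
after replacing $(\fB,\fC)$ by $(-\fB,-\fC)$, all operators in both sets are
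accretive and at least one of the two sets is almost cocoercive.
\end{corollary}
\begin{proof}
Both cones $\Sigma(\fB)$ and $\Sigma(\fC)$ are nonempty. If (a) holds, one of
them omits zero, so after a common change of sign it equals $(0,\infty)$. The
other then lies in $[0,\infty)$. Conversely, two such cones satisfy (a). The
inclusion of a cone in $[0,\infty)$ is equivalent to accretivity of the
corresponding operators. Now use \eqref{CocoW}.
\end{proof}

\begin{remark}
The implication (b)$\Rightarrow$(a) fails in $\R^2$. Let $\Omega$ be the
rotation through a right angle, and take $\fB=\{\Omega\}$, $\fC=\{-\Omega\}$.
Both cones equal $\{0\}$, so (a) fails. On the other hand,
$U_{t,s}^*\Omega U_{t,s}=(\det U_{t,s})\Omega$, and $\det U_{t,s}>0$ because
$U_{t,s}$ is a product of operators close to $I$. The substitution
$P=-p\Omega$ turns \eqref{Ric} into a scalar equation with the evolution
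family $(\det U_{t,s})^{1/2}$ and the nonnegative data $b$, $c$, $g$. By
Corollary \ref{Accr} it has a solution $p\geq0$, and the equation gives
$p\leq R^3$. Thus (b) holds.
\end{remark}

\begin{remark}
Without the additional assumptions, (d) is weaker than (a). In the Euclidean
space $\mathbb C^3$, take $\fB=\{e^{i\theta}I:0\leq\theta<\pi/2\}$ and
$\fC=\{iI\}$. Corollary \ref{Accr} gives (d). However, $-i\in W(\fB)$ and
$i\in W(\fC)$, so for large $R$ the solutions are not uniformly bounded on
$\Cls_R$.
\end{remark}

\end{document}
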